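# How Much Coordination Can Strategic Delay Guarantee? Exact Limits under Exogenous Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordination games in which agents may irreversibly join a risky project at any of $T$ stages, later entry is discounted by factors $\gamma_t$, and signals do not react to play. We determine how much coordination information can guarantee in *every* equilibrium. For finitely many agents with arbitrary monotone payoffs, linear inequalities decide, up to boundary cases, whether inaction survives all rare perturbations. We then treat the infinite-population global game with linear payoffs and Gaussian first-stage noise of variance $\sigma^2<2\pi$, in which agents who delay learn the fundamental with vanishing error. We compute the best worst-equilibrium welfare over all such learning processes and show that independent Gaussian signals attain it. As $\sigma\to0$, coordination can be guaranteed up to an explicit threshold and no further. Bringing this threshold within $\varepsilon$ of the efficient one takes on the order of $1/\varepsilon$ stages and a cumulative discount factor exponentially small in $1/\varepsilon$.

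## I. Introduction

Suppose that a population faces a task of uncertain difficulty $\Theta$, and that joining pays the final fraction of participants minus $\Theta$. Full participation is efficient whenever $\Theta<1$. Yet when agents decide once, using precise private signals, they participate only if $\Theta<1/2$ [1], [2]. A system designer may try to close this gap by letting agents wait, learn more, and join later at a discount. The designer cannot choose the equilibrium. How much of the gap can then be closed? The question arises in investment, technology adoption, and task allocation among autonomous robots.

Park, Touri, and Vasconcelos [3] study the two-stage version. In their infinite-population model, first-stage participation reveals $\Theta$, and the remaining agents face a game with several equilibria. Assuming that the Pareto-dominant one is played, they find that the threshold tends to $1$ as noise vanishes. We ask how much of this gain can be obtained without a selection assumption.

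Earlier work gives answers for particular signals. Dasgupta [4] solves a two-stage game with private Gaussian observations. Kováč and Steiner [5], Mathevet and Steiner [6], and Qi [7] solve related dynamic global games. Dasgupta, Steiner, and Stewart [8] show that private learning can yield efficient coordination in sufficiently long games. Bounds that hold over *all* information structures are known for static games, through the critical path theorem of Kajii and Morris [9] and the characterizations in [10], [11]. To our knowledge, no such bound was known when agents can delay. In particular, the best rate at which additional stages can improve coordination was unknown.

We provide the bound and show that it is exact. With $\gamma_t$ the discount factor between stages $t$ and $t+1$, define
$$
c_T=2,\qquad c_t=1+\sqrt{1+c_{t+1}^2-2\gamma_tc_{t+1}}. \tag{1}
$$
For finite populations, we extend the static characterization of robust inaction to $T$ stages (Theorem 1). For the infinite-population game of [3] with $\sigma^2<2\pi$, we optimize over all processes by which waiting agents learn $\Theta$ almost exactly. The optimal guarantee is explicit and strictly below the welfare computed in [3] (Theorems 2 and 3). As $\sigma\to0$, the best guaranteed threshold is $1-1/c_1$ (Theorem 4).

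Our signals may be private, public, or arbitrarily correlated, but their law does not depend on the agents' policies. Observation and disclosure that react to play, as in [12]–[14], are not covered by our upper bounds.

Sections II and III present the model and the main inequality. Sections IV and V treat finite and infinite populations, Section VI turns to welfare, and Section VII concludes.

## II. System Model

### A. Agents and actions

There are $T$ stages, and each agent may take the risky action at most once. Stage $t$ has weight $d_t$, where $1=d_1>\dots>d_T>0$. Never acting is denoted by $\infty$, with $d_\infty=0$. We set $\gamma_t=d_{t+1}/d_t$ for $t<T$ and $\gamma_T=0$. We write $[n]=\{1,\dots,n\}$ and $\mathbb E[X;A]=\mathbb E[X\mathbb 1_A]$.

### B. Information structure

Agent $i$'s information is a filtration $\mathcal F_{i,1}\subseteq\dots\subseteq\mathcal F_{i,T}$ on a common probability space. It does not depend on anyone's actions. Independent private randomization may be added and changes none of the arguments.

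In the infinite population, a $\sigma$-field $\mathcal G$ describes the aggregate state, including $\Theta$. The agents' signal sequences are i.i.d. conditional on $\mathcal G$, so we work with one representative filtration $(\mathcal F_t)$.

### C. Policies, utility, and equilibrium

A policy is a stopping time $\pi_i$ with values in $[T]\cup\{\infty\}$. Its utility is $d_{\pi_i}X_i$, where $X_i$ depends on final participation.

- With $N$ agents, $X_i=\tilde u_i(\{j\ne i:\pi_j<\infty\})$. Here $\tilde u_i(S)$ is an integrable random variable, nondecreasing in the set $S$.
- With infinitely many agents using a common policy $\pi$, $X=F-\Theta$, where $F=\mathbb P(\pi<\infty\mid\mathcal G)$.

A *Bayesian Nash equilibrium* (BNE) is a profile in which every policy maximizes expected utility against the others.

## III. Preliminaries

### A. Best responses

Fix an agent and an integrable payoff $X$. Let $V_{T+1}=0$ and
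$$
M_t=\mathbb E[X\mid\mathcal F_t],\quad V_t=\max\{M_t,\gamma_t\mathbb E[V_{t+1}\mid\mathcal F_t]\},\quad D_t=M_t-\gamma_t\mathbb E[V_{t+1}\mid\mathcal F_t]. \tag{2}
$$
By backward induction, the optimal utility is $\mathbb E[V_1]$. A policy is optimal exactly when, at each stage it reaches, it acts if $D_t>0$ and waits if $D_t<0$. The latest optimal policy is $\mathrm{BR}(X)=\min\{t:D_t>0\}$, with $\min\emptyset=\infty$. Put $\psi_t(x)=x-\gamma_tx^+$, a strictly increasing function.

**Lemma 1.**

(a) If $X\le X'$ on an event in $\mathcal F_t$, then $D_t(X)\le D_t(X')$ on that event.

(b) We have $D_t\le M_t$, with equality for $t=T$. For $t<T$ and $A\in\mathcal F_{t+1}$,
$$
\mathbb E[\psi_t(X)\mid\mathcal F_t]\le D_t\le\mathbb E[X-\gamma_tX\mathbb 1_A\mid\mathcal F_t]. \tag{3}
$$

(c) Iterating $\mathrm{BR}$ from no participation converges to a BNE with least participation. Iterating the earliest optimal policy from full participation converges to a BNE with greatest participation. In the infinite population, if $\mathrm{BR}(F'-\Theta)$ generates participation at most $F'$, then the least BNE has participation at most $F'$.

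*Proof.* Since $M_{t+1}-V_{t+1}=\min\{D_{t+1},0\}$, for $t<T$ we have
$$
D_t=(1-\gamma_t)M_t+\gamma_t\mathbb E[\min\{D_{t+1},0\}\mid\mathcal F_t].
$$
Backward induction gives (a) and shows that $D_t$ preserves integrable monotone limits. Part (b) follows from $M_{t+1}^+\le V_{t+1}\le\mathbb E[X^+\mid\mathcal F_{t+1}]$.

Part (c) is the usual monotone iteration [15]. The condition $D_t>0$ holds at an increasing limit exactly when it holds eventually. The condition $D_t\ge0$ holds at a decreasing limit exactly when it holds throughout. Both limits are therefore equilibria, and the comparisons follow from (a) by induction on the iterates. ∎

### B. A critical path inequality with delay

The next lemma bounds how far the option to delay can assist the spread of participation. It holds for every filtration.

**Lemma 2.** Let $X^1\le X^2\le\dots\le\bar X$ be integrable. Let $\pi^n=\mathrm{BR}(X^n)$ and $K=\min\{n:\pi^n<\infty\}$. Put $L=\pi^K$, with $L=\infty$ if $K=\infty$. For every $t\in[T]$ and $C\in\mathcal F_t$,
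$$
\mathbb E[X^K;\,C,\ t\le L<\infty]+\sum_{\ell=t}^{T-1}(1-\gamma_\ell)\,\mathbb E[\bar X^+;\,C,\ \ell<L<\infty]\ \ge\ 0. \tag{4}
$$

*Proof.* Put $\pi^0=\infty$. By Lemma 1, $\pi^n\le\pi^{n-1}$. For $\ell\ge t$, using $\pi^{n-1}$ on $C\cap\{\pi^n=\ell\}$ and $\pi^n$ elsewhere is therefore a stopping time. Optimality of $\pi^n$ gives
$$
\mathbb E\big[(1-d_{\pi^{n-1}}/d_\ell)X^n;\ C,\ \pi^n=\ell\big]\ge0.
$$
Sum over $n\ge1$ and $t\le\ell\le T$. At each sample point at most $T$ terms are nonzero, so sum and expectation commute. The term $n=K$ has weight one and gives the first term of (4).

Each later nonzero term moves the action from some stage $\ell'\le L$ to a stage $\ell\in[t,\ell')$. Its weight is
$$
1-\gamma_\ell\cdots\gamma_{\ell'-1}\le\sum_{k=\ell}^{\ell'-1}(1-\gamma_k).
$$
These index ranges are disjoint and lie in $[t,L-1]$. Bounding $X^n$ by $\bar X^+$ gives the second term. ∎

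Here $K$ is the iteration at which the agent first becomes willing to join, and $L$ is the stage it then chooses. The next lemma connects (4) with (1). Note that $c_t\ge c_{t+1}\ge2$.

**Lemma 3.** (a) Suppose that $a_{t_0},\dots,a_T\ge0$ satisfy
$$
\frac{a_t^2}{2}\le a_t+\sum_{\ell=t}^{T-1}(1-\gamma_\ell)a_{\ell+1},\qquad t_0\le t\le T. \tag{5}
$$
Then $a_t\le c_t$. The sequence $(c_t)$ satisfies (5) with equality.

(b) Let $t<T$, $g,r\ge0$, and $p\in[0,1]$. If $r(1-p)=c_{t+1}g$ and
$$
(1-\gamma_t)g(1-p)+\int_0^p\big(g-r(1-u)\big)\,du=0, \tag{6}
$$
then $r=c_tg$.

*Proof.* Recursion (1) says that $c_t^2-2c_t=c_{t+1}^2-2\gamma_tc_{t+1}$. Summing gives equality in (5). Since $a^2/2-a$ increases for $a\ge1$, backward induction proves (a).

For (b), put $r'=r(1-p)$ and multiply (6) by $2r$. This gives $r^2-2gr=r'^2-2\gamma_tgr'$, so $(r-g)^2=g^2(c_t-1)^2$. Finally, $r\ge r'\ge g$. ∎

## IV. Finite-Population Model

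Fix deterministic nondecreasing payoffs $u_i(S)$ for $S\subseteq[N]\setminus\{i\}$. We adapt the robustness notion of [9].

**Definition 1.** A game as in Section II is an *$\varepsilon$-perturbation* of $u$ if there are events $C_i\in\mathcal F_{i,1}$ such that $\tilde u_i=u_i$ on $C_i$ and $\mathbb P(\bigcap_iC_i)\ge1-\varepsilon$. Inaction is *robust* if, for each $\delta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-perturbation has a BNE in which the probability that anyone acts is at most $\delta$.

**Definition 2.** A *cascade* on a nonempty set $I\subseteq[N]$ is a joint distribution of an ordering of $I$ and labels $L_i\in[T]$ such that, for all $i\in I$ and $t\in[T]$,
$$
J_{i,t}:=\mathbb E[u_i(P_i);L_i\ge t]+\bar u_i\sum_{\ell=t}^{T-1}(1-\gamma_\ell)\,\mathbb P(L_i>\ell)\ge0. \tag{7}
$$
Here $P_i$ is the set of predecessors of $i$, and $\bar u_i=u_i(I\setminus\{i\})$.

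For each $I$, this is a finite system of linear inequalities. For $T=1$ it is the sequential obedience condition of [11].

**Theorem 1.**

(a) If $u$ has no cascade, inaction is robust.

(b) If $u$ has a cascade on $I$, then for all $\delta,\varepsilon>0$ there is a finite $\varepsilon$-perturbation of $u+\delta$ with the following property. In every BNE, with probability at least $1-\varepsilon$, all members of $I$ act in the first stage.

*Proof.* See Appendix A. ∎

Thus, along any family $u+\kappa$ with $\kappa\in\mathbb R$, the theorem decides robustness at all but one value of $\kappa$. The construction in (b) gives each agent at most one bit per stage after the first. It builds on the randomly shifted rankings of [10], [11], which descend from the electronic mail game [16].

**Corollary 1.** Let $u_i(S)=(|S|+1)/N-\theta$, as in [3]. There is a threshold $\theta^\star_N$ such that inaction is robust for $\theta>\theta^\star_N$ and is not robust for $\theta<\theta^\star_N$. It satisfies
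$$
1-\frac1{c_1}\le\theta^\star_N\le1-\frac1{c_1}+\frac1N.
$$
For $N=2$ and $p=2\theta-1\in(0,1)$, a cascade exists exactly when
$$
2p^T\le\prod_{t<T}\big(1-\gamma_t(1-p)\big). \tag{8}
$$

*Proof.* Put $g=1-\theta$. Given a cascade, average (7) over a uniformly chosen member of $I$. Its rank is uniform on $[|I|]$ and can be coupled below a rank $R$ uniform on $[N]$. Hence (7) holds with $u_i(P_i)$ replaced by $R/N-\theta$ and $\bar u_i$ by $g$. Conversely, any such law of $(R,L)$ gives a cascade on $[N]$ under a uniform ordering.

For given $Q_t=\mathbb P(L\ge t)$, all the expressions are maximized by assigning higher labels to higher ranks. So a cascade exists exactly when some $1=Q_1\ge\dots\ge Q_T\ge0$ satisfies
$$
\int_0^{Q_t}\frac{\lfloor Nx\rfloor}{N}\,dx\le g\Big(Q_t+\sum_{\ell=t}^{T-1}(1-\gamma_\ell)Q_{\ell+1}\Big),\qquad t\in[T]. \tag{9}
$$
Feasibility forces $g\ge0$ and is monotone in $g$, so Theorem 1 gives the threshold. The left side of (9) lies between $Q_t^2/2-Q_t/N$ and $Q_t^2/2$. Thus $Q_t=c_t/c_1$ is feasible for $g=1/c_1$. Conversely, Lemma 3(a) applied to $Q_t/(g+1/N)$ gives $g+1/N\ge1/c_1$.

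For $N=2$, (9) reads $pQ_t\le\frac12+(1-p)\sum_{\ell=t}^{T-1}(1-\gamma_\ell)Q_{\ell+1}$. The solution with equality has $\bar Q_T=1/(2p)$ and $\bar Q_t=\bar Q_{t+1}(1-\gamma_t(1-p))/p$. It dominates every solution, and $\bar Q/\bar Q_1$ is feasible if $\bar Q_1\ge1$. This is (8). ∎

In (8), $p$ is the probability that the other agent joins at which acting breaks even. As all $\gamma_t\to0$, the static risk-dominance threshold $1/2$ becomes $2^{-1/T}$.

## V. Infinite-Population Model

From now on $T\ge2$ and $\Theta\sim\mathcal N(0,1)$. First-stage information consists of $Y=\Theta+\sigma Z_1$, with $Z_1$ standard normal and independent of $\mathcal G$. We assume $0<\sigma^2<2\pi$, the uniqueness condition of [3], and put $\alpha=1/(1+\sigma^2)$. The standard normal distribution function and density are $\Phi$ and $\phi$.

### A. Information acquired by delaying

**Definition 3.** An information structure is *$\eta$-accurate* if $\mathbb E[(\Theta-\mathbb E[\Theta\mid\mathcal F_2])^2]\le\eta^2$.

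Nothing else is assumed about later signals. Exact revelation, which results from first-stage threshold play in [3], is the case $\eta=0$. Another example is the *Gaussian structure*
$$
Y_t=\Theta+\eta^{t-1}Z_t,\qquad t=2,\dots,T,
$$
in which $\Theta,Z_1,\dots,Z_T$ are independent standard normals and $\Theta$ generates $\mathcal G$. This separation of noise scales follows the fast-learning limit of [6]. Under first-stage threshold play, $Y_t$ is equivalent to a private noisy reading of $\Phi^{-1}$ of first-stage participation, as in [4].

### B. Equilibrium condition

A first-stage threshold $\tau$ generates participation $s_\tau(\theta)=\Phi((\tau-\theta)/\sigma)$. For $c\in[1,\infty)$, let $\vartheta_c(\tau)\in(0,1)$ be the unique solution of
$$
1-s_\tau(\theta)=c(1-\theta), \tag{10}
$$
and put $\vartheta_\infty=1$. The solution is continuous and nondecreasing in $\tau$, and strictly increasing in $c$. Define
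$$
F_{c,\tau}(\theta)=\begin{cases}1,&\theta<\vartheta_c(\tau),\\ s_\tau(\theta),&\theta\ge\vartheta_c(\tau),\end{cases}
\qquad
\Delta_c(\tau)=\mathbb E\big[\psi_1(F_{c,\tau}(\Theta)-\Theta)\mid Y=\tau\big]. \tag{11}
$$
Since $c\ge1$, the payoff $F_{c,\tau}(\theta)-\theta$ is positive exactly when $\theta<\vartheta_c(\tau)$. The selection assumed in [3] corresponds to $c=\infty$.

**Proposition 1.** For each $c\in[1,\infty]$, the function $\Delta_c$ is continuous and strictly decreasing, and has a unique zero $\tau_c$.

*Proof.* As in [3], write the posterior as $\Theta_\tau=\alpha\tau+\sigma\sqrt\alpha\,w$ with $w$ standard normal. For fixed $w$, the derivative of $s_\tau(\Theta_\tau)$ is at most $\alpha\sigma/\sqrt{2\pi}<\alpha$. Hence both $1-\Theta_\tau$ and $s_\tau(\Theta_\tau)-\Theta_\tau$ strictly decrease.

The first branch of (11) applies when $s_\tau(\Theta_\tau)-c\Theta_\tau>1-c$, or when $\Theta_\tau<1$ if $c=\infty$. As $\tau$ grows, there is thus a single switch, to the lower branch. So $F_{c,\tau}(\Theta_\tau)-\Theta_\tau$ decreases strictly from $+\infty$ to $-\infty$. For each $\tau$, the switch occurs there for a null set of $w$, so dominated convergence gives continuity. ∎

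Write $\theta_c=\vartheta_c(\tau_c)$ and $F_c=F_{c,\tau_c}(\Theta)$.

### C. The participation that can be guaranteed

**Theorem 2.** Let $T\ge2$ and $\sigma^2<2\pi$, and let $\eta\to0$.

(a) Uniformly over all $\eta$-accurate structures, the least equilibrium participation $\underline F$ satisfies $\mathbb E[(\underline F-F_{c_2})^+]\to0$.

(b) In the Gaussian structure, $\mathbb E|F-F_{c_2}|\to0$ uniformly over all equilibria.

*Proof.* See Appendices B and C. ∎

**Remark 1.** Suppose a fraction $s$ has acted in the first stage. The continuation game in [3] has several equilibria when $s\le\theta<1$. Theorem 2 says that participation can be secured when $\theta<1-(1-s)/c_2$, and no further. For $T=2$ this is the lower half of that interval.

## VI. Coordination Efficiency

### A. Optimal guaranteed welfare

Welfare is the expected utility per agent, $\mathbb E[d_\pi(F-\Theta)]$. Let $\underline W(\eta)$ be the supremum, over $\eta$-accurate structures, of the lowest equilibrium welfare. With $s=s_{\tau_c}(\theta)$, define
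$$
W_c=\int_{-\infty}^{\theta_c}\big(s+\gamma_1(1-s)\big)(1-\theta)\phi(\theta)\,d\theta+\int_{\theta_c}^\infty s(s-\theta)\phi(\theta)\,d\theta. \tag{12}
$$
Then $W_\infty$ is the two-stage equilibrium welfare of [3] with discount factor $\gamma_1$.

**Theorem 3.** For $T\ge2$ and $\sigma^2<2\pi$,
$$
\lim_{\eta\to0}\underline W(\eta)=W_{c_2}<W_\infty,
$$
and the Gaussian structure attains the limit.

*Proof.* Let $\mathcal W(X)=\mathbb E\max\{\mathbb E[X\mid Y],\gamma_1\mathbb E[X^+\mid Y]\}$. Then $\mathcal W(X)\le\mathcal W(X')+\mathbb E[(X-X')^+]$. For $X=F_c-\Theta$, the first entry attains the maximum exactly when $Y\le\tau_c$, so $\mathcal W(F_c-\Theta)=W_c$.

By (3), equilibrium welfare $\mathbb E[V_1]$ is at most $\mathcal W(F-\Theta)$. Theorem 2(a) therefore gives $\limsup\underline W(\eta)\le W_{c_2}$.

In the least equilibrium of the Gaussian structure, estimate (18) of Appendix C gives $\mathbb E[V_1]-\mathcal W(F-\Theta)\to0$. Its welfare thus tends to $W_{c_2}$ by Theorem 2(b). Every other equilibrium has a payoff $X$ at least as large, and hence at least this welfare.

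Finally, $\Delta_{c_2}\le\Delta_\infty$ implies $\tau_{c_2}\le\tau_\infty$ and $F_{c_2}\le F_\infty$. On $\{\theta_{c_2}<\Theta<1\}$ we have $F_{c_2}-\Theta\le0<F_\infty-\Theta$. Both entries in the maximum increase strictly, so $W_{c_2}<W_\infty$. ∎

### B. How much delay does efficiency require?

Let $\Lambda=\sum_{t<T}(1-\gamma_t)$ denote the total cost of delay.

**Theorem 4.**

(a) As $\sigma\to0$, both $\tau_{c_2}$ and $\theta_{c_2}$ tend to $1-1/c_1$, and
$$
W_{c_2}\to\int_{-\infty}^{1-1/c_1}(1-\theta)\phi(\theta)\,d\theta .
$$

(b) For every discount schedule,
$$
2+\Lambda\le c_1\le2+\Lambda+\ln(c_1/2). \tag{13}
$$

(c) Over all horizons and schedules with $d_T=d$, the supremum of $c_1$ is the solution $\bar c>2$ of $\bar c-\ln\bar c=2-\ln(2d)$.

*Proof.* See Appendix D. ∎

The table shows the threshold $1-1/c_1$ for a constant discount factor $\gamma$. The first column is the static benchmark.

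| | $T=1$ | $T=2$ | $T=3$ | $T=4$ | $T=5$ |
|---|---|---|---|---|---|
| $\gamma=0.8$ | 0.500 | 0.573 | 0.623 | 0.661 | 0.691 |
| $\gamma=0.5$ | 0.500 | 0.634 | 0.705 | 0.751 | 0.784 |
| $\gamma\to0$ | 0.500 | 0.691 | 0.772 | 0.818 | 0.848 |

**Remark 2.** First-best welfare is $\int_{-\infty}^1(1-\theta)\phi(\theta)\,d\theta$. By (13), the optimal small-noise loss is asymptotic to $\phi(1)/(2\Lambda^2)$ as $\Lambda\to\infty$. Since $\Lambda\le\min\{T-1,\ln(1/d_T)\}$, a threshold of at least $1-\varepsilon$, with $\varepsilon<1/2$, requires
$$
T\ge\frac1\varepsilon+\ln(2\varepsilon)-1\qquad\text{and}\qquad d_T\le\frac{e^{2-1/\varepsilon}}{2\varepsilon}.
$$
Additional stages therefore help only to the extent that waiting is costly. If the last entrants keep 80% of the payoff, no number of stages raises the threshold to $0.59$.

## VII. Conclusions and Future Work

Under exogenous learning, one inequality determines how far the option to delay can spread participation. It yields a characterization of robust inaction for finite populations, up to boundary cases. It also yields the optimal welfare guarantee in the Gaussian global game when waiting agents learn the fundamental accurately. That guarantee always falls short of Pareto-dominant selection, and independent private signals suffice to attain it. Two natural next steps are to allow substantial residual uncertainty after the first stage and to let early entrants be harmed by the delay of others.

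## Appendix

### A. Proof of Theorem 1

**Part (a).** Suppose inaction is not robust. Then there are $\delta>0$ and a sequence of $\varepsilon$-perturbations, with $\varepsilon\to0$, in whose least equilibria someone acts with probability above $\delta$.

In each perturbation, iterate $\mathrm{BR}$ from no participation and define $K_i,L_i$ as in Lemma 2. Order $\mathcal S=\{i:K_i<\infty\}$ by $K_i$, breaking ties by index. Call this ordered set, together with its labels, the *record*. There are finitely many records, so along a subsequence their laws converge to a law $\nu$. The set $I=\{i:\nu(i\in\mathcal S)>0\}$ is nonempty, and $\mathcal S\subseteq I$ almost surely under $\nu$.

On $C_i\cap\{i\in\mathcal S\}$ we have $X_i^{K_i}\le u_i(P_i)$. Apply Lemma 2 with $C=C_i$ and $\bar X=\tilde u_i(\mathcal S\setminus\{i\})$, and express the result in terms of $u_i$. Removing the restriction to $C_i$ costs at most $T\varepsilon\max|u_i|$. In the limit, for $i\in I$,
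$$
\mathbb E_\nu[u_i(P_i);L_i\ge t\mid i\in\mathcal S]+\bar u_i^+\sum_{\ell=t}^{T-1}(1-\gamma_\ell)\,\nu(L_i>\ell\mid i\in\mathcal S)\ge0.
$$
Since $u_i(P_i)\le\bar u_i$, the case $t=1$ forces $\bar u_i\ge0$.

Now concatenate independent records drawn from $\nu$, keeping only each agent's first appearance and its label. This almost surely orders all of $I$. The first record containing $i$ has law $\nu(\cdot\mid i\in\mathcal S)$, and concatenation only enlarges $i$'s predecessor set. The result is a cascade.

**Part (b).** *Step 1: inequalities for each stage.* The condition $J_{i,1}\ge0$ forces $\bar u_i\ge0$. Keep the law of the ordering fixed. For each $i$, choose the conditional law of $L_i$ given the ordering to maximize $\mathbb E[L_i]$ subject to (7). A maximizer exists by compactness. Draw the labels independently given the ordering.

We claim that $J_{i,t+1}=0$ whenever $\mathbb P(L_i\le t)>0$, where $J_{i,T+1}:=0$. Otherwise, let $\ell\le t$ be the largest label of positive probability. Then $J_{i,\ell+1}\ge J_{i,t+1}>0$. Move a little probability from label $\ell$ to label $\ell+1$. This keeps $J_{i,\ell+1}$ positive, lowers no other expression in (7), and raises $\mathbb E[L_i]$, a contradiction. It follows that
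$$
J_{i,t}-J_{i,t+1}=\mathbb E[u_i(P_i);L_i=t]+(1-\gamma_t)\bar u_i\,\mathbb P(L_i>t)\ge0 \tag{14}
$$
for every $t$. If $\mathbb P(L_i\le t)=0$, this holds because the expectation vanishes.

*Step 2: the perturbation.* Let $H=N(T+1)$. Draw the cascade and, independently, $m$ uniform on $[\bar m]$ for a large integer $\bar m$. Let $R_i$ be the rank of $i\in I$, and set
$$
x_i=m+R_i+NL_i.
$$
At stage $t$, agent $i$ knows $x_i$ and $\min\{L_i,t\}$. Agents outside $I$ receive no information. Payoffs are $u+\delta$, except that when $m\le H$ the members of $I$ receive a constant bonus that makes all their payoffs positive.

If $x_i\le H$, agent $i$ knows that the bonus is paid. If $x_i>2H$, it knows that the bonus is not paid. The game is therefore a $(2H/\bar m)$-perturbation. Moreover, for $H<x\le\bar m$, the event $\{x_i=x\}$ is independent of the cascade, because its conditional probability is always $1/\bar m$.

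*Step 3: induction.* Fix a BNE. We show by induction on $k\le\bar m-H$ that, for all $i\in I$ and $t\in[T]$,
$$
\pi_i\le t\quad\text{on}\quad A=\{L_i\ge t,\ x_i=k+Nt\}.
$$
These events are empty for $k\le1$. Assume the claim for all values below $k$. Taking $t=L_j$ shows that agent $j$ eventually acts whenever $m+R_j<k$.

Suppose that $A$ has positive probability, so that it is an atom of $\mathcal F_{i,t}$. If $k+Nt\le H$, the bonus is paid on $A$, and Lemma 1(b) gives $D_t>0$. Otherwise $H<k+Nt\le\bar m$, and we split $A$ into two parts.

- On $A\cap\{L_i=t\}$, we have $m+R_i=k$, so every predecessor of $i$ acts.
- On $A\cap\{L_i>t\}$, we have $m+N<k$, so every member of $I$ acts.

Thus $X_i\ge\underline X$ on $A$, where $\underline X$ equals $u_i(P_i)+\delta$ on the first part and $\bar u_i+\delta$ on the second. On $A$, the agent learns nothing further about $\underline X$ after stage $t+1$, so $V_{t+1}(\underline X)=M_{t+1}(\underline X)^+$ when $t<T$. Put $a=\mathbb E[u_i(P_i)+\delta;L_i=t]$. By the independence in Step 2, on $A$,
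$$
\mathbb P(L_i\ge t)\,D_t(\underline X)=\psi_t(a)+(1-\gamma_t)(\bar u_i+\delta)\,\mathbb P(L_i>t).
$$
This is positive if $a>0$. If $a\le0$, then $\psi_t(a)=a$, and it is positive by (14) and $\delta>0$. Lemma 1(a) gives $D_t(X_i)>0$, completing the induction.

Taking $t=1$, all members of $I$ act immediately whenever $m\le\bar m-2H$. Choose $\bar m\ge2H/\varepsilon$. ∎

### B. Proof of Theorem 2(a)

Write $c=c_2$, and take any sequence of $\eta$-accurate structures with $\eta\to0$. Fix $\tau>\tau_c$ and $\theta_0\in(\vartheta_c(\tau),1)$. Let $F'$ equal $1$ on $\{\Theta\le\theta_0\}$ and $s_\tau(\Theta)$ elsewhere. The payoff $X'=F'-\Theta$ decreases in $\Theta$ and is positive exactly when $\Theta\le\theta_0$. Since $\Delta_c(\tau)<0$, for $\theta_0$ close enough to $\vartheta_c(\tau)$ we have
$$
\mathbb E[\psi_1(X')\mid Y=\tau]=-\kappa<0.
$$
We show that $\mathbb E[(\underline F-F')^+]\to0$. Letting $\theta_0\downarrow\vartheta_c(\tau)$ and then $\tau\downarrow\tau_c$ gives the result.

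*Step 1: an auxiliary iteration.* Let $A=\{\mathbb E[\Theta\mid\mathcal F_2]\le\theta_0\}$, and let $\rho$ be the probability of the symmetric difference $A\triangle\{\Theta\le\theta_0\}$. Accuracy and the continuity of the prior give $\rho\to0$. Let $B$ be the event that the conditional probability of this difference, given $Y$, exceeds $\sqrt\rho$. Then $\mathbb P(B)\le\sqrt\rho$. Set
$$
C=\{Y>\tau\}\setminus(A\cup B)\in\mathcal F_2,\qquad b=\mathbb P(C\mid\mathcal G).
$$
The event $C$ differs from $\{Y>\tau,\Theta>\theta_0\}$ with vanishing probability, so $\mathbb E|1-b-F'|\to0$.

Force all agents outside $C$ to act, and let those in $C$ choose among stages $2,\dots,T$. Formally, start from $F^0=1-b$ and put
$$
X^n=F^{n-1}-\Theta,\quad \pi^n=\min\{t\ge2:D_t(X^n)>0\},\quad F^n=1-b+\mathbb P(C,\pi^n<\infty\mid\mathcal G).
$$
These iterates are monotone by Lemma 1. Define $K,L$ as in Lemma 2, and let $E=C\cap\{K<\infty\}$ and $q=\mathbb P(E\mid\mathcal G)\le b$. Then $F^n\uparrow F^\infty=1-b+q$.

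*Step 2: $\mathbb P(E)\to0$.* Let $g=1-\theta_0$. By (10), we can choose $r$ with $c_2g<r<1-s_\tau(\theta_0)$. The event $G=\{\Theta>\theta_0,\ b\ge r\}$ belongs to $\mathcal G$, and Step 1 gives $\mathbb P(C\setminus G)\to0$.

On $E$, define $\xi=\xi_K$, where $\xi_k=\mathbb P(E,K\ge k\mid\mathcal G)/q$. Since $\xi_k$ is the conditional tail probability of $K$, we have $\mathbb P(E,\xi\le x\mid\mathcal G)\le xq$ for $x\in[0,1]$. Also,
$$
1-F^{K-1}=b-q(1-\xi)\ge b\xi.
$$
Hence $X^K\le g-r\xi$ on $E\cap G$.

Suppose that $\mathbb P(E)$ stays bounded away from zero along a subsequence. Let $\tilde{\mathbb P}=\mathbb P(\cdot\mid E\cap G)$. Then $\tilde{\mathbb P}(\xi\le x)\le x$, so every event $U$ satisfies
$$
\tilde{\mathbb E}[\xi;U]\ge\int_0^1\big(\tilde{\mathbb P}(U)-x\big)^+dx=\tilde{\mathbb P}(U)^2/2.
$$
Pass to a further subsequence on which $\tilde{\mathbb P}(L\ge t)\to Q_t$ for each $t$. Note that $Q_2=1$.

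Apply Lemma 2 to stages $2,\dots,T$ with $\bar X=1-\Theta$. The contribution of $C\setminus G$ is at most $T\,\mathbb E[1+|\Theta|;C\setminus G]\to0$. Dividing by $\mathbb P(E\cap G)$ and taking limits gives
$$
gQ_t-\frac r2Q_t^2+g\sum_{\ell=t}^{T-1}(1-\gamma_\ell)Q_{\ell+1}\ge0,\qquad 2\le t\le T.
$$
Lemma 3(a), with $a_t=rQ_t/g$, yields $r\le c_2g$, a contradiction. Therefore $\mathbb P(E)\to0$ and $\mathbb E|F^\infty-F'|\to0$.

*Step 3: the first stage.* We check that $D_1(F^\infty-\Theta)\le0$ on $C$ for small $\eta$. If $Y\ge1/\alpha$, then $D_1\le1-\alpha Y\le0$. On $\{\tau<Y<1/\alpha\}\setminus B$, inequality (3) and Cauchy–Schwarz give
$$
D_1\le\mathbb E[\psi_1(X')\mid Y]+\mathbb E\big[|F^\infty-F'|\mid Y\big]+\rho^{1/4}\,\mathbb E[X'^2\mid Y]^{1/2}.
$$
The first term is at most $-\kappa$, and the third vanishes uniformly on this bounded range. In the second, $F^\infty-F'$ is $\mathcal G$-measurable and $Z_1$ is independent of $\mathcal G$. Bayes' rule bounds that term by $\mathbb E|F^\infty-F'|/(\sigma\sqrt{2\pi}f_Y(Y))$, where $f_Y$ is the density of $Y$. This also vanishes uniformly.

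Thus on $C$ the policy $\mathrm{BR}(F^\infty-\Theta)$ equals $\lim_n\pi^n$, which is finite only on $E$. It generates participation at most $1-b+q=F^\infty$. Lemma 1(c) gives $\underline F\le F^\infty$. ∎

### C. Proof of Theorem 2(b)

By Lemma 1(c), it suffices to treat the least and greatest equilibria.

*Step 1: thresholds.* Put $\sigma_1=\sigma$ and $\sigma_t=\eta^{t-1}$ for $t\ge2$. The stage-$t$ posterior is $\mathcal N(\mu_t,v_t)$, where
$$
v_t^{-1}=1+\sum_{k\le t}\sigma_k^{-2},\qquad \mu_t=(1-v_t)\Theta+v_t\sum_{k\le t}Z_k/\sigma_k. \tag{15}
$$
For $t\ge2$, we have $v_t/\sigma_t^2\to1$, and $(\mu_t-\Theta)/\sigma_t\to Z_t$ along bounded values of $\Theta$.

Suppose $F$ is a nonincreasing function of $\Theta$. The increment $\mu_{t+1}-\mu_t$ is Gaussian and independent of $\mathcal F_t$. The recursion in the proof of Lemma 1 then shows that $D_t$ is a continuous function of $\mu_t$, decreasing strictly from $+\infty$ to $-\infty$. The best response therefore acts at the first stage with $\mu_t<x_t$, for finite thresholds $x_t$. By (15), it generates continuous nonincreasing participation.

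Both extremal equilibria are limits of such iterates, so their participation is nonincreasing and they have this threshold form. Fix one, and let $\tau=x_1/\alpha$ be its threshold for $Y$. It stays bounded because $\mathbb E[\psi_1(-\Theta)\mid Y]\le D_1\le1-\alpha Y$.

*Step 2: two estimates.* The payoff $X(\theta)=F(\theta)-\theta$ has a unique zero $\theta^\circ\in[0,1]$. With $h=\theta^\circ-\theta$,
$$
h\le X\le h+1\ \text{ if }h>0,\qquad h-1\le X\le h\ \text{ if }h\le0. \tag{16}
$$
Let $t\ge2$ and $\mu_t=\theta^\circ-\sigma_t\eta^{-1/2}$. The posterior mean of $X^+$ is then at least $\sigma_t\eta^{-1/2}$, while that of $X^-$ is $O(e^{-1/(2\eta)})$. So $D_t>0$ for small $\eta$, by Lemma 1(b). At $\mu_t=\theta^\circ+\sigma_t\eta^{-1/2}$ the two bounds are exchanged, and $D_t\le M_t<0$. Hence
$$
|x_t-\theta^\circ|\le\sigma_t\eta^{-1/2},\qquad t\ge2. \tag{17}
$$

For $t<T$, use (3) with $A=\{Y_{t+1}<\theta^\circ\}$. This event differs from $\{X>0\}$ only if $|\Theta-\theta^\circ|\le\sigma_{t+1}|Z_{t+1}|$. Given $\mathcal F_t$, that has probability $O(\sigma_{t+1}/\sqrt{v_t})=O(\eta)$. Cauchy–Schwarz gives
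$$
D_t=\mathbb E[\psi_t(X)\mid\mathcal F_t]+O\big(\sqrt\eta\,(1+|\mu_t|)\big). \tag{18}
$$
By continuity, these conditional bounds hold at every value of $\mu_t$.

*Step 3: indifference at later stages.* From any sequence $\eta\to0$, extract a subsequence on which
$$
\tau\to\hat\tau,\qquad\theta^\circ\to1-g,\qquad (x_t-\theta^\circ)/\sigma_t\to z_t\in[-\infty,\infty]\quad(t\ge2).
$$
Define $p_t=\Phi(z_t)$, $r_2=1-s_{\hat\tau}(1-g)$, and $r_{t+1}=r_t(1-p_t)$.

Fix $t\ge2$. The indifferent agent, with $\mu_t=x_t$, believes that the state is $\theta_w=x_t-\sqrt{v_t}\,w$, with $w$ standard normal. Fix $w\ne z_t$. By (17), $\theta_w\to1-g$ and
$$
\frac{x_k-\theta_w}{\sigma_k}\to\begin{cases}z_k,&2\le k<t,\\ w,&k=t,\\ +\infty,&k>t,\ w>z_t,\\ -\infty,&k>t,\ w<z_t.\end{cases}
$$
Here we used $\sigma_t\eta^{-1/2}=o(\sigma_k)$ for $2\le k<t$, and $(x_k-\theta_w)/\sigma_t\to w-z_t$ for $k>t$.

An agent never acts exactly when $\mu_k\ge x_k$ at every stage. By (15) and the independence of the $Z_k$,
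$$
1-F(\theta_w)\to\begin{cases}0,&t<T\text{ and }w>z_t,\\ r_t(1-\Phi(w)),&\text{otherwise.}\end{cases}
$$
Also, $X(\theta_w)$ is eventually positive if $w>z_t$ and negative if $w<z_t$.

We pass to the limit in $D_t=0$ by dominated convergence, noting that $\Phi(w)$ is uniform. For $t=T$, this gives $g-r_T/2=0$. For $2\le t<T$, estimate (18) gives (6) with $r=r_t$ and $p=p_t$. Backward induction with Lemma 3(b) yields $r_t=c_tg$. In particular $r_2=c_2g$, which means that $1-g=\vartheta_{c_2}(\hat\tau)$.

*Step 4: the first stage.* By (15) and (17), $F(\theta)\to F_{c_2,\hat\tau}(\theta)$ for every $\theta\ne1-g$. First-stage indifference and (18) give $\Delta_{c_2}(\hat\tau)=0$, so $\hat\tau=\tau_{c_2}$. All subsequential limits coincide, and bounded convergence gives $\mathbb E|F-F_{c_2}|\to0$. ∎

### D. Proof of Theorem 4

**Part (a).** Write $c=c_2$ and $\tau=\tau_c$. The payoff $F_c-\Theta$ satisfies (16) with $\theta^\circ=\theta_c$. The posterior variance vanishes as $\sigma\to0$, so $\Delta_c(\tau)=0$ forces $\alpha\tau-\theta_c\to0$. Hence $\tau$ is bounded and $\tau-\theta_c\to0$.

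Take a subsequence on which $\theta_c\to1-g$. By (10), $s_\tau(\theta_c)\to p:=1-c_2g$. Given $Y=\tau$, the variable $s_\tau(\Theta)$ converges in law to a uniform variable, and $\Theta\to1-g$ in mean square. Moreover, $\Theta<\theta_c$ exactly when $s_\tau(\Theta)>s_\tau(\theta_c)$.

Thus $\Delta_c(\tau)=0$ converges to (6) with $t=1$ and $r=1$. Lemma 3(b) gives $g=1/c_1$. The welfare limit follows from (12) by dominated convergence.

**Part (b).** By (1), $(c_t-1)^2=(c_{t+1}-\gamma_t)^2+1-\gamma_t^2$. Hence $c_t-c_{t+1}\ge1-\gamma_t$, and summing gives the lower bound.

Recursion (1) also gives $\int_{c_{t+1}}^{c_t}(x-1)\,dx=(1-\gamma_t)c_{t+1}$. For $f(x)=x-\ln x$, whose derivative is $(x-1)/x$, it follows that
$$
\frac{c_{t+1}}{c_t}(1-\gamma_t)\le f(c_t)-f(c_{t+1})\le1-\gamma_t. \tag{19}
$$
Summing the right inequality gives the upper bound.

**Part (c).** Since $\Lambda\le\ln(1/d)$, inequality (19) gives $f(c_1)\le f(2)+\ln(1/d)=f(\bar c)$, so $c_1\le\bar c$.

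Conversely, take $\gamma_t=d^{1/(T-1)}$ for $t<T$ and let $T\to\infty$. Then $\Lambda\to\ln(1/d)$. Since $f'\ge1/2$ on $[2,\infty)$, we have $c_t-c_{t+1}\le2(1-\gamma_t)$, so $c_{t+1}/c_t\to1$ uniformly in $t$. Summing (19) gives $f(c_1)\to f(\bar c)$. ∎
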